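# Using induction to prove directional false discovery control under block dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clements, Sarkar, Zhao and Kim (2014) showed that their three-stage directional Benjamini–Hochberg (BH) procedure controls the mixed directional false discovery rate (mdFDR) when the tests form independent blocks, whatever the dependence inside a block. We prove this theorem, including the finer bound obtained in its original proof, by a short induction on the number of blocks. If every block passes the largest cutoff, the procedure is a Bonferroni test. Otherwise, the blocks that fail can be deleted. The argument needs no leave-one-out identity, martingale or integration, and it treats Type I and Type III errors together.

## 1. Introduction

Large testing problems often come with a grouping of the tests into blocks, with strong dependence inside a block and little between blocks. In the study of East African vegetation by Clements et al. (2014), the blocks are square subregions of a satellite image, and every pixel is tested for a trend in each of four seasons. A detected trend is reported with its direction, so a discovery can be wrong either because there is no trend or because the trend runs the other way.

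Clements et al. (2014) proposed a three-stage procedure for this problem and proved that it controls the expected proportion of wrong discoveries when the subregions are independent. Their proof builds on that of Guo and Sarkar (2016). For each subregion it introduces a second step-up procedure, run on the other subregions, and it relies on an identity linking the two rejection counts. The shortest proofs we know that cover this setting all use a version of that identity.

In this note, we show that the second procedure and the identity can both be dropped. We use only two properties of the BH method, each immediate from its definition:

- If all the $p$-values pass the largest cutoff, all the hypotheses are rejected.
- A $p$-value that fails the largest cutoff has no effect on the outcome.

The note is arranged as follows. Section 2 sets out the testing problem. Section 3 reviews the earlier proofs and states the procedure and the theorem. Section 4 compares the new argument with the earlier ones. The complete proof, which uses no outside results, is in the Appendix.

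## 2. The statistical problem

There are $m$ subregions, the $i$th containing $n_i\ge1$ locations, and each location is observed in four seasons. For subregion $i$, location $j$ and season $k$, let $\beta_{ijk}$ be a fixed trend parameter. The hypothesis $H_{ijk}:\beta_{ijk}=0$ is tested with a real-valued statistic $T_{ijk}$ and the two-sided $p$-value $P_{ijk}=2[1-\Phi(|T_{ijk}|)]$, where $\Phi$ is the standard normal distribution function. We assume that, for every $z>0$,

$$
\begin{aligned}
\Pr(T_{ijk}\ge z)&\le 1-\Phi(z)\quad\text{if }\beta_{ijk}\le0,\\
\Pr(T_{ijk}\le -z)&\le 1-\Phi(z)\quad\text{if }\beta_{ijk}\ge0.
\end{aligned}
\tag{2.1}
$$

The proof in Clements et al. (2014) takes $T_{ijk}$ to be standard normal at $\beta_{ijk}=0$ and stochastically increasing in $\beta_{ijk}$, which implies (2.1). The subregions are called *independent* if the $m$ vectors $(T_{ijk})_{j,k}$ are mutually independent. Nothing is assumed about dependence within a vector.

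When $H_{ijk}$ is rejected, the trend is declared to have the sign of $T_{ijk}$. This is a Type I error if $\beta_{ijk}=0$, and a Type III error if $\beta_{ijk}T_{ijk}<0$. If $R$ rejections include $V$ errors of Type I and $U$ of Type III, then

$$
\mathrm{mdFDR}=E\left(\frac{V+U}{\max\{R,1\}}\right)
$$

[Benjamini and Yekutieli (2005)]. The goal is to keep this quantity at or below a given $\alpha\in(0,1)$.

## 3. The multiple testing procedure and its error control

### 3.1. Background on proofs of FDR control

Benjamini and Hochberg (1995) proved that their method controls the false discovery rate (FDR) by induction, as Simes (1986) had done for the global null hypothesis. Their argument conditions on the value of the largest null $p$-value and integrates against its density. Shorter proofs have since been given using optional stopping [Storey, Taylor and Siegmund (2004)] and monotonicity [Blanchard and Roquain (2008)]. Wang (2022) collects several concise versions. These arguments assume independence or positive dependence of the individual $p$-values, so they do not apply as they stand to the problem of Section 2.

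The argument that does carry over is the leave-one-out argument [Benjamini and Yekutieli (2001), Sarkar (2002), Ferreira and Zwinderman (2006)]. It rests on a stability property: while a block remains rejected, changing its data does not change the number of rejected blocks. Guo and Sarkar (2016) use this property for nondirectional errors under block dependence, and Clements et al. (2014) add the directional errors. Benjamini and Bogomolov (2014) prove a general theorem for selection rules having the property, and Gao, Hu and Zhao (2024) simplify the proof of that theorem.

It is also known that the BH method can be computed by repeatedly deleting the hypotheses that fail the current cutoff [Benjamini and Bogomolov (2014), Madar and Batista (2016), Gao, Hu and Zhao (2024)]. The last of these papers is the closest to our point of view. It obtains error control for such iterations by showing that stability is preserved under composition. We use the same deletion step, but as the step of an induction, so that stability never has to be established.

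### 3.2. The procedure and the theorem

Form the Bonferroni $p$-values $P_{ij}=4\min_kP_{ijk}$ for the locations and $P_i=n_i\min_jP_{ij}$ for the subregions. Write $P_{(1)}\le\cdots\le P_{(m)}$ for the ordered $P_i$'s.

**Procedure 1** [Three-stage directional BH; Clements et al. (2014)].

*Stage 1.* Let $S$ be the largest $s$ with $P_{(s)}\le s\alpha/m$, and select the subregions with $P_i\le P_{(S)}$. If there is no such $s$, set $S=0$ and stop without rejections.

*Stage 2.* In the selected subregions, select the locations with $P_{ij}\le S\alpha/(mn_i)$.

*Stage 3.* At the selected locations, reject each $H_{ijk}$ with $P_{ijk}\le S\alpha/(4mn_i)$, and report the sign of $T_{ijk}$.

Let $\pi_{i0}$ be the fraction of the $4n_i$ hypotheses in subregion $i$ that are true.

**Theorem 3.1** [Clements et al. (2014)]. *If (2.1) holds and the subregions are independent, then Procedure 1 satisfies*

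$$
\mathrm{mdFDR}\le\frac{\alpha}{m}\sum_{i=1}^m\frac{1+\pi_{i0}}{2}\le\alpha .
$$

The proof in the Appendix conditions on which subregions pass the largest cutoff, $P_i\le\alpha$. Suppose that subregion $i$ passes with probability $a_i$. Knowing that it has passed multiplies its expected number of errors, at any fixed cutoff, by $1/a_i$. It takes part in the reduced problem only with probability $a_i$, and the two factors cancel.

## 4. Discussion and concluding remarks

A leave-one-out proof can be written compactly, but it must compare the procedure with a modified run of itself and show that the rejection counts agree on the relevant event. This is the one step that requires an analysis of the step-up rule. It is equation (A.2) of Clements et al. (2014) and equation (3) of Guo and Sarkar (2016), and both papers leave its verification to the reader. The present proof has no such step. It counts errors only when the cutoff is the nonrandom Bonferroni cutoff. Even the inequality $R\ge S$ is needed only in that case.

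The induction also differs from that of Benjamini and Hochberg (1995). It conditions on one yes-or-no event per block instead of on an order statistic, so no density appears. The probabilities $a_i$ are never computed, which is why dependence within a block causes no difficulty. Their cancellation is the usual one in inverse probability weighting [Horvitz and Thompson (1952)], and a similar cancellation underlies the martingale of Storey, Taylor and Siegmund (2004). What is new here, to our knowledge, is the combination of this cancellation with the deletion step into a direct proof.

Like the original theorem, the argument requires independence between subregions. It does not address the adaptive procedure that Clements et al. (2014) study by simulation.

## Appendix: Proof of Theorem 3.1

Conditioning changes the error rates of the blocks, so we carry out the induction with arbitrary rates.

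Consider $m\ge0$ independent blocks. Each is a finite list of tests, and each test has a random *score* and a random label, *right* or *wrong*. Put

$$
S=\max\{s\in\{0,1,2,\ldots\}:\text{at least $s$ blocks contain a score}\le s\},
\tag{A.1}
$$

so that $S\le m$, and reject the tests with score at most $S$. Let FDP be the fraction of rejected tests that are wrong, taken to be $0$ if there are no rejections. Let $W_i(s)$ be the number of wrong tests in block $i$ with score at most $s$.

**Claim.** *If $w_1,\ldots,w_m\ge0$ and $E\,W_i(s)\le sw_i$ for all $i$ and $s=1,\ldots,m$, then $E(\mathrm{FDP})\le\sum_i w_i$.*

**Proof.** We use strong induction on $m$, the case $m=0$ being trivial. Let $A$ be the set of blocks that contain a score at most $m$, and let $a_i=\Pr(i\in A)$.

Fix $B$ with $\Pr(A=B)>0$. The event $\{A=B\}$ is an intersection of events, one determined by each block. Hence the blocks remain independent given this event, and for $i\in B$ and $1\le s\le m$,

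$$
E[W_i(s)\mid A=B]=E[W_i(s)\mid i\in A]\le s\,\frac{w_i}{a_i}.
\tag{A.2}
$$

We show that

$$
E[\mathrm{FDP}\mid A=B]\le\sum_{i\in B}\frac{w_i}{a_i}.
\tag{A.3}
$$

- If $|B|=m$, then $S=m$ and every block contains a rejection. So $\mathrm{FDP}\le\sum_iW_i(m)/m$, and (A.3) follows from (A.2).
- If $|B|<m$, delete the blocks outside $B$. All their scores exceed $m$, so this changes neither $S$ nor the rejections. By (A.2), the induction hypothesis applies to the conditional distribution of the remaining blocks, with rates $w_i/a_i$, and gives (A.3).

Averaging (A.3) over $B$,

$$
E(\mathrm{FDP})\le\sum_{i:\,a_i>0}\Pr(i\in A)\,\frac{w_i}{a_i}\le\sum_iw_i. \qquad\square
$$

**Proof of Theorem 3.1.** Take the subregions as blocks. Give test $(i,j,k)$ the score $Q_{ijk}=4mn_iP_{ijk}/\alpha>0$, and label it wrong if $\beta_{ijk}=0$ or $\beta_{ijk}T_{ijk}<0$.

The smallest score in block $i$ is $mP_i/\alpha$, so (A.1) is the $S$ of Procedure 1. The stage 3 inequality is $Q_{ijk}\le S$. It implies the stage 2 inequality and $P_i\le S\alpha/m$. The latter gives $P_i\le P_{(S)}$, since otherwise $S+1$ would qualify in stage 1. Thus Procedure 1 rejects exactly the tests with score at most $S$, and $\mathrm{mdFDR}=E(\mathrm{FDP})$.

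For $1\le s\le m$, put $t=s\alpha/(4mn_i)$. Then $Q_{ijk}\le s$ means $|T_{ijk}|\ge\Phi^{-1}(1-t/2)$. Both tails are wrong when $\beta_{ijk}=0$, and exactly one is wrong otherwise. By (2.1), each wrong tail has probability at most $t/2$. Block $i$ has $4n_i(1+\pi_{i0})$ wrong tails, so

$$
E\,W_i(s)\le4n_i(1+\pi_{i0})\,\frac t2=s\,\frac{\alpha}{m}\,\frac{1+\pi_{i0}}2 .
$$

The Claim, with $w_i=\alpha(1+\pi_{i0})/(2m)$, completes the proof. $\square$

## References

Benjamini, Y. and Bogomolov, M. (2014). Selective inference on multiple families of hypotheses. *J. R. Stat. Soc. Ser. B* **76** 297–318.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. R. Stat. Soc. Ser. B* **57** 289–300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* **29** 1165–1188.

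Benjamini, Y. and Yekutieli, D. (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. *J. Amer. Statist. Assoc.* **100** 71–93.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* **2** 963–992.

Clements, N., Sarkar, S. K., Zhao, Z. and Kim, D.-Y. (2014). Applying multiple testing procedures to detect change in East African vegetation. *Ann. Appl. Stat.* **8** 286–308.

Ferreira, J. A. and Zwinderman, A. H. (2006). On the Benjamini–Hochberg method. *Ann. Statist.* **34** 1827–1849.

Gao, Z., Hu, W. and Zhao, Q. (2024). A constructive approach to selective risk control. arXiv:2401.16651.

Guo, W. and Sarkar, S. (2016). Adaptive controls of FWER and FDR under block dependence. arXiv:1611.03155. Cited by Clements et al. (2014) as a 2012 manuscript.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* **47** 663–685.

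Madar, V. and Batista, S. (2016). FastLSU: A more practical approach for the Benjamini–Hochberg FDR controlling procedure for huge-scale testing problems. *Bioinformatics* **32** 1716–1723.

Sarkar, S. K. (2002). Some results on false discovery rate in stepwise multiple testing procedures. *Ann. Statist.* **30** 239–257.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika* **73** 751–754.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach. *J. R. Stat. Soc. Ser. B* **66** 187–205.

Wang, R. (2022). Elementary proofs of several results on false discovery rate. arXiv:2201.09350.
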